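# Certifying Speculative Search via Threshold Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative Search (SpecSearch; Wang et al., 2025) lets a small language model draft reasoning steps and calls a large model when a draft scores below a moving threshold. Its main theorem bounds the probability that this threshold stays above the large model's mean score, which in turn preserves expected quality. The published argument tracks the mean and variance of the threshold through the whole search. We give a short proof that needs neither. Once the threshold is high enough, it can become too low only if a sample mean is *negative*, and one application of Cauchy–Schwarz controls that event. The proof recovers the published guarantees with better probability bounds and without normality. It also settles an ambiguity about the first threshold. The joint bound is true under the maximum initialization that SpecSearch implements, and false under sample-mean initialization, for which we prove a corrected bound.

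## 1. Introduction

Tree search improves the reasoning of large language models by comparing many candidate steps, called thoughts (Yao et al., 2023). SpecSearch (Wang et al., 2025) lowers the cost of generating them. It keeps a small model's thought when its score reaches a threshold, and otherwise asks the large model for a replacement. Three theorems support the method. A threshold at or above the large model's mean score preserves expected quality (Theorem 4.3). This property survives one update with an explicit probability (Theorem 4.5). The main result bounds the probability that it holds at every step (Theorem 4.6).

However, the published proofs take several pages. They use truncated normal distributions, a Mills ratio inequality, two nested variance decompositions, and a variance recursion. Some steps are also invalid as written (see Appendix B).

In this paper, we prove these guarantees from a deterministic property of the update: the weight placed on the old threshold already pays for the whole next step. Our theorems carry the same numbers as their counterparts in Wang et al.

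The contributions are the following. (1) **A Short Proof** The main theorem follows from one pathwise inequality, one elementary integral, and Cauchy–Schwarz. No lemma of the original paper is used. (2) **Stronger Conclusions** Normality is replaced by two conditions on medians. The bound on the odds of failure at each update shrinks by a factor of at least $(1-\gamma)^{-2}$, where $\gamma$ is the decay factor of the mean scores. (3) **The Role of Initialization** Our bound covers every choice of the first threshold, and shows which reading of the published statement is true.

## 2. Related Work

**Guarantees for Speculative Reasoning** Token-level speculative decoding reproduces the large model's distribution exactly (Leviathan et al., 2023). Step-level methods relax this requirement. Liao et al. (2025, Section 2.4) observe that accepting only high-reward drafts can give an expected reward above that of the large model. Our proof of Theorem 4.3 is that observation written out, and we claim no novelty for it. Cemri et al. (2025), Geuter et al. (2025), and Purohit et al. (2026) prove guarantees for other step-level algorithms. The model and the target statements of the present paper are due to Wang et al. (2025), and theirs is the only earlier argument for Theorems 4.5 and 4.6 that we know of.

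**Moment Inequalities** Our use of Cauchy–Schwarz is the classical second moment method. It is equivalent to the inequality of Cantelli (1928), which Wang et al. apply to the threshold itself. We compute an inverse moment by integrating a generating function, following Chao and Strawderman (1972). Both calculations are given in full. The new step is the reduction to the sign of a single sample mean.

## 3. Background

**Speculative Thought Generation** At step $k$, the small model proposes $N$ thoughts, and an evaluator scores them. The $M_k$ thoughts scoring below a threshold $\beta_k$ are replaced by samples from the large model. The analysis of Wang et al. (Appendix A) draws one extra large-model sample per step, so that their average is always defined. We adopt the same convention.

**Threshold Estimation** The threshold is an exponential moving average of the large model's average scores. It is started at step $0$, where only the large model is sampled.

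## 4. Threshold Invariance for Speculative Search

Section 4.1 explains the idea, Section 4.2 fixes the model, and Section 4.3 states the results. Complete proofs are in Appendix A.

### 4.1. Overview of the Argument

Let $\mu_k$ be the large model's mean score at step $k$, and call the threshold *safe* if $\beta_k\ge\mu_k$.

**Motivation 1: The old threshold is enough.** An update retains a fraction $\theta$ of the threshold, while the mean score retains at most a fraction $\gamma\le\theta$. A safe threshold therefore stays safe whenever the new observation is nonnegative. That observation need not estimate $\mu_k$ accurately.

**Motivation 2: A safe threshold produces many samples.** It rejects each draft with probability at least $1/2$. The new observation is then an average of many large-model scores, and is unlikely to be negative. This holds for every history that leads to a safe threshold, so the one-step bounds multiply.

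### 4.2. Problem Formulation

**Definition 4.1. (Score Model)** Fix integers $N,K\ge1$. For $1\le k\le K$, the draft scores $X_{k,1},\dots,X_{k,N}$ are identically distributed and integrable. For $0\le k\le K$, the large-model scores $Y_{k,1},\dots,Y_{k,N+1}$ are identically distributed, with mean $\mu_k>0$ and finite variance $\sigma_k^2$. All scores are independent. The first threshold $\beta_1$ is a function of the step-$0$ scores. Given a weight $\theta\in[0,1]$, set, for $1\le k\le K$,

$$
M_k=\#\{i:X_{k,i}<\beta_k\},\qquad
Z_k=\frac1{M_k+1}\sum_{j=1}^{M_k+1}Y_{k,j},\qquad
\beta_{k+1}=\theta\beta_k+(1-\theta)Z_k .
$$

We write $A_k=\{\beta_k\ge\mu_k\}$. This event is determined by steps $0,\dots,k-1$.

**Definition 4.2. (Undegraded Quality)** The batch at step $k$ consists of the $N-M_k$ accepted draft scores and $Y_{k,1},\dots,Y_{k,M_k+1}$. Its quality is *undegraded* if its average has expectation at least $\mu_k$, given the earlier steps.

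**Initialization** Algorithm 2 of Wang et al. sets $\beta_1$ to $\theta$ times an estimate computed from the step-$0$ scores. Their implementation uses the maximum (their Appendices A.5.2 and G.2.3), which here reads

$$
\beta_1=\theta\max_{1\le j\le N+1}Y_{0,j}. \tag{1}
$$

Their Appendix A announces the sample mean as its estimator. Their proof of Theorem 4.6 then uses the expectation of a mean together with the tail probability $2^{-(N+1)}$ of a maximum. We treat both readings.

### 4.3. Theoretical Guarantee

The first result explains why the events $A_k$ matter.

**Theorem 4.3. (Safe Thresholds Preserve Quality)** *At any step with $\beta_k\ge\mu_k$, the quality is undegraded. This holds for any threshold chosen before that step.*

The probability bounds use the following assumption.

**Assumption 4.4. (Decay, Variance, and Medians)**

1. We have $0<\gamma<1$ and $\theta\ge\gamma$. For $1\le k\le K$, we have $\mu_k\le\gamma\mu_{k-1}$ and $\sigma_k\le\sigma_c$.
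2. We have $P(X_{k,1}<\mu_k)\ge\frac12$ for $1\le k\le K$, and $P(Y_{0,1}\ge\mu_0)\ge\frac12$.

Wang et al. assume part 1. They also assume normal scores with draft mean at most $\mu_k$, which implies part 2 by symmetry. Their setting is therefore a special case.

For $1\le k<K$, denote our one-step bound by $\rho_k$ and theirs by $w_k$:

$$
\rho_k=\frac{\mu_k^2}{\mu_k^2+\frac{2}{N+1}\sigma_k^2},
\qquad
w_k=\frac{a_k^2}{a_k^2+c_N\sigma_c^2},
$$

where

$$
a_k=\frac{1-\gamma}{\gamma}\,\mu_{k+1},
\qquad
c_N=\frac1{N+1}+\frac2{N+2}.
$$

**Theorem 4.5. (Step-Wise Probability Bound)** *Suppose that Assumption 4.4 holds and $1\le k<K$. For every event $H\subseteq A_k$ determined by steps $0,\dots,k-1$,*

$$
P(H\cap A_{k+1})\ \ge\ \rho_k\,P(H)\ \ge\ w_k\,P(H).
$$

Taking $H=A_k$ gives the published bound $P(A_{k+1}\mid A_k)\ge w_k$. The freedom to choose $H$ gives the main theorem.

**Theorem 4.6. (Joint Probability Bound)** *Under Assumption 4.4, every initialization satisfies*

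$$
P(\beta_k\ge\mu_k,\ 1\le k\le K)\ \ge\ P(A_1)\prod_{k=1}^{K-1}\rho_k. \tag{2}
$$

*With the initialization (1), we have $P(A_1)\ge1-2^{-(N+1)}$, and hence*

$$
P(\beta_k\ge\mu_k,\ 1\le k\le K)\ \ge\ \Bigl(1-\frac1{2^{N+1}}\Bigr)\prod_{k=1}^{K-1}w_k. \tag{3}
$$

Inequality (3) is exactly the published bound. Under the other reading of the initialization, it is false.

**Proposition 4.7. (Sample-Mean Initialization)** *Suppose that Assumption 4.4 holds, the scores are normal, and $\beta_1=\frac{\theta}{N+1}\sum_{j=1}^{N+1}Y_{0,j}$. Then (2) holds with*

$$
P(A_1)=\Phi\!\left(\frac{\sqrt{N+1}\,(\mu_0-\mu_1/\theta)}{\sigma_0}\right),
$$

*where $\Phi$ is the standard normal distribution function. For every $N$, $K$, and $\gamma$, there are parameters satisfying the assumptions of Wang et al. for which (3) fails.*

## 5. Numerical Analysis

We evaluate the bounds at the parameters of Wang et al. (Appendix A.5.1): $N=K=10$, $\gamma=0.9$, $\mu_k=0.85\cdot0.9^k$, and $\sigma_c=0.01$. The right side of (3) is about $0.90$. With the initialization (1), inequality (2) bounds the failure probability by

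$$
2^{-11}+\sum_{k=1}^{9}\frac{2\sigma_c^2}{11\mu_k^2}<0.0013 .
$$

The guarantee thus rises to $0.9987$. With sample-mean initialization, normal scores, and $\theta=0.9$, the true probability is at most $1/2$.

## 6. Conclusion

The guarantee of SpecSearch follows from the fact that a safe threshold can be lost only through a negative sample mean. This gives a short proof with weaker hypotheses and stronger bounds. Like the original theorems, the results concern evaluator scores in an idealized model, and do not bound the accuracy of final answers.

## A. Theoretical Analysis

In A.1 and A.2 we condition on the scores of steps $0,\dots,k-1$. Then $\beta_k$ is a constant, the step-$k$ scores keep their joint law, and $M_k$ is independent of $(Y_{k,j})_j$.

### A.1. Proof for Theorem 4.3

The sum of the batch, minus $(N+1)\mu_k$, equals

$$
\sum_{i=1}^N(X_{k,i}-\mu_k)\,\mathbf 1\{X_{k,i}\ge\beta_k\}
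\;+\;\sum_{j=1}^{M_k+1}(Y_{k,j}-\mu_k).
$$

The first sum is nonnegative because $\beta_k\ge\mu_k$. The second has mean zero given $M_k$. ∎

### A.2. Proof for Theorem 4.5

Fix a history in $H$, so that $\beta_k\ge\mu_k$. Then $\theta\beta_k\ge\gamma\mu_k\ge\mu_{k+1}$, and therefore

$$
\beta_{k+1}\ \ge\ \mu_{k+1}+(1-\theta)Z_k. \tag{4}
$$

Thus $Z_k>0$ implies $A_{k+1}$.

The drafts are rejected independently, each with probability $r=P(X_{k,1}<\beta_k)\ge\frac12$. Hence

$$
\mathbb E\frac1{M_k+1}
=\int_0^1\mathbb E\,t^{M_k}\,dt
=\int_0^1(1-r+rt)^N\,dt
=\frac{1-(1-r)^{N+1}}{(N+1)r}
\le\frac2{N+1}.
$$

Given $M_k$, the average $Z_k$ has mean $\mu_k$ and variance $\sigma_k^2/(M_k+1)$. So $\mathbb EZ_k=\mu_k>0$ and $\mathbb EZ_k^2\le\mu_k^2+\frac2{N+1}\sigma_k^2$. By Cauchy–Schwarz,

$$
\mu_k^2\ \le\ \bigl(\mathbb E[Z_k\mathbf 1\{Z_k>0\}]\bigr)^2
\ \le\ \Bigl(\mu_k^2+\tfrac2{N+1}\sigma_k^2\Bigr)\,P(Z_k>0).
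$$

The conditional probability of $A_{k+1}$ is therefore at least $\rho_k$. Integrating over the histories in $H$ gives the first inequality.

For the second, $a_k\le(1-\gamma)\mu_k$ and $c_N\ge\frac2{N+1}$ give

$$
\frac1{\rho_k}-1=\frac{2\sigma_k^2}{(N+1)\mu_k^2}
\ \le\ (1-\gamma)^2\,\frac{c_N\sigma_c^2}{a_k^2}
=(1-\gamma)^2\Bigl(\frac1{w_k}-1\Bigr),
$$

so $\rho_k\ge w_k$. ∎

### A.3. Proof for Theorem 4.6

Apply Theorem 4.5 with $H=A_1\cap\dots\cap A_k$ for $k=1,\dots,K-1$. This gives (2).

Under (1), the event $A_1$ occurs as soon as some $Y_{0,j}\ge\mu_0$, because $\theta\mu_0\ge\mu_1$. The probability that all $N+1$ scores are below $\mu_0$ is at most $2^{-(N+1)}$. Together with $\rho_k\ge w_k$, this gives (3). ∎

### A.4. Proof for Proposition 4.7

The variable $\beta_1/\theta$ is normal with mean $\mu_0$ and variance $\sigma_0^2/(N+1)$, which gives the formula for $P(A_1)$.

Now take $\theta=\gamma$ and $\mu_k=\gamma^k$. Let both models have normal scores with mean $\mu_k$ and standard deviation $\sigma_c$ at step $k$. Then $P(A_1)=\frac12$, so the left side of (3) is at most $\frac12$. As $\sigma_c\to0$, the right side tends to $1-2^{-(N+1)}\ge\frac34$. ∎

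### A.5. Further Discussion on Theorem 4.6

**Other Estimators** The proof is unchanged if the update uses, in place of $Z_k$, any statistic of the batch that is nonnegative on $A_k\cap\{Z_k>0\}$. This covers the maximum of the large-model scores. It also covers the mean or maximum of the whole batch, since accepted drafts have positive scores on $A_k$.

**Nonnegative Scores** If the large-model scores are nonnegative, as they are for an evaluator with values in $[0,1]$, then (4) gives $A_1\subseteq A_2\subseteq\dots\subseteq A_K$. The joint probability is then exactly $P(A_1)$ at every depth. The product in (3) is needed only because the normal model allows negative scores.

## B. Discussion on the Simplification over the Original Proof

- **No Gaussian Calculus.** The original proof of Theorem 4.3 computes a truncated normal mean and proves that the normal hazard rate is increasing. Appendix A.1 only needs the sign of each accepted term.

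- **No Moments of the Threshold.** The original proof of Theorem 4.5 decomposes the conditional variance of $\beta_{k+1}$ twice and unrolls a recursion back to $\beta_1$. Inequality (4) replaces all of this. That proof also applies Jensen's inequality to $x\mapsto1/(N-x+1)$ as a concave function, although it is convex on $[0,N]$. The resulting estimate $\mathbb E[1/(M_k+1)]\le2/(N+2)$ fails for $N=1$ and $r=\frac12$, where it reads $\frac34\le\frac23$.

- **No Markov Factorization.** The original proof of Theorem 4.6 writes the joint probability as $P(A_1)\prod_kP(A_{k+1}\mid A_k)$. The Markov property of $(\beta_k)$ does not justify this, because $A_k$ does not determine $\beta_k$. Our one-step bound holds for each safe history, so it can be iterated directly.
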